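# LIMIT LAWS FOR MINIMIZERS OF EMPIRICAL CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat x_n$ minimize the sample average version of a convex integral functional $F$, possibly nonsmooth and constrained. Assume that the minimizers of $F$ form a nonempty compact set, that the subgradients of the integrand are square integrable near this set, and that their covariance is nondegenerate. In $\mathbb R^d$ we determine all the limit laws of $(\hat x_n-b_n)/a_n$, with scalar $a_n$, and their domains of attraction. A nonconstant limit exists exactly when the sets of $\varepsilon$-minimizers of $F$, suitably centred, have a limiting shape and a regularly varying diameter of index less than one. This extends Smirnov's theorem on sample quantiles to every finite dimension. In a separable Hilbert space we assume in addition a strongly convex regularizer and a compactness property of the subgradients. We prove that $\sqrt n(\hat x_n-\bar x)$ then converges in law if and only if $F$ has a second-order subdifferential at its minimizer $\bar x$, relative to the subgradient $0$.

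*Key words and phrases.* Convex integral functional, second-order subdifferential, Mosco convergence, M-estimator, domain of attraction.

## 1. Introduction

Many problems of statistics and stochastic programming ask for a minimizer $\bar x$ of a convex integral functional
$$F(x):=\int_S f(s,x)\,\mu(ds)+r(x).$$
The convex term $r$ carries constraints and penalties, and the probability measure $\mu$ is known only through an independent sample $\xi_1,\dots,\xi_n$. One therefore computes a minimizer $\hat x_n$ of
$$F_n(x):=\frac1n\sum_{i=1}^n f(\xi_i,x)+r(x)$$
and asks how it is distributed for large $n$.

Sufficient conditions for a limit law are well known. Haberman [Ha], Niemiro [Ni], and Hjort and Pollard [HP] derive asymptotic normality from a quadratic expansion of $F$. Constraints and generalized derivatives are treated by Shapiro [Sh], King and Rockafellar [KR], Geyer [Ge], and Brunel [Bru]. Other rates and limits appear in Knight [Kn1], Pflug [Pf], and Radchenko [Ra]. In Hilbert spaces there are error bounds for strongly convex problems [Mi], and a central limit theorem for regularized kernel methods with a smooth loss [Hb].

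We address the converse questions: which laws can occur, and for which functions $F$? Smirnov [Sm] answered both for sample quantiles and found four types of limit. Ferger [Fe] extended the answer to convex criteria of one real variable. We know of no answer in higher dimensions, even to the question of whether asymptotic normality forces a quadratic expansion of $F$.

Our starting point is a theorem of Moussaoui and Seeger [MS], which recovers the second-order subdifferential $\partial^2F$ from rescaled $\varepsilon$-subdifferentials. Applied to the conjugate $F^*$, it concerns the sets
$$M_\varepsilon:=\{x:F(x)\le \min F+\varepsilon\}=\partial_\varepsilon F^*(0),$$
and says that $\partial^2F(\bar x,0)$ exists exactly when $(M_\varepsilon-\bar x)/\sqrt\varepsilon$ converges.

We show that the same sets decide the probabilistic question. Suppose that the space is $\mathbb R^d$, that $M_0$ is nonempty and compact, and that the subgradients of $f$ are square integrable with nondegenerate covariance. Then $\hat x_n$ has a nonconstant limit under some centring and scalar normalization if and only if two things happen: $\operatorname{diam}M_\varepsilon$ varies regularly with an index $\beta<1$, and $M_\varepsilon$, suitably centred and divided by its diameter, tends to a set $K$. The limit is
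$$[\beta\,\sigma_K(Z)]^{\beta/(1-\beta)}\,\nabla\sigma_K(Z),\tag{1.1}$$
where $Z$ is Gaussian and $\sigma_K$ is the support function of $K$. The first factor is read as $1$ when $\beta=0$.

The proofs rest on two facts. The first is a law of large numbers for proximal mappings, valid at every scale without smoothness or entropy conditions. It shows that each subsequential limit is the image of $Z$ under the gradient of a convex function. The second is the theorem of Brenier [Bre] and McCann [Mc] that such a gradient is determined by the law of its image.

Section 2 proves the law of large numbers. Section 3 gives the classification in $\mathbb R^d$, and Section 4 treats the rate $\sqrt n$ for strongly convex problems in Hilbert spaces. Section 5 contains three applications.

## 2. Empirical convex integral functionals

Let $X$ be a separable Hilbert space and $(S,\mathcal A,\mu)$ a complete probability space. The class of proper convex lower-semicontinuous functions on $X$ is denoted by $\Gamma_0(X)$. For $G\in\Gamma_0(X)$, the proximal point $P_G(z)$ is the minimizer of $G+\frac12\|\cdot-z\|^2$. The class
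$$\mathcal C:=\{G\in\Gamma_0(X):G\ge0=G(0)\}$$
is stable under conjugation. For functions, $G_n\to G$ means Mosco convergence unless stated otherwise. Convergence in law is written $\Rightarrow$.

We need the following known facts. Part (a) is in [Mo], (b) in [At, Chapter 3], and (d) in [RW, Chapters 4, 7 and 12]. Part (c) follows from [MS, Lemma 2.1].

**Proposition 2.1.** *Let $G_n,G\in\Gamma_0(X)$.*

(a) *$G_n\to G$ if and only if $G_n^*\to G^*$.*

(b) *Within $\mathcal C$, $G_n\to G$ if and only if $P_{G_n}\to P_G$ pointwise. This holds if and only if each point of the graph of $\partial G$ is a norm limit of points of the graphs of $\partial G_n$.*

(c) *If all the functions have infimum $0$, then $G_n\to G$ if and only if $\{G_n\le\alpha\}$ Mosco converges to $\{G\le\alpha\}$ for every $\alpha>0$.*

(d) *Let $\dim X<\infty$. Then $\mathcal C$ is sequentially compact. Convergence to a finite function is locally uniform convergence, and convergence of closed convex sets to a nonempty compact set is Hausdorff convergence. If $G_n\to G$, $z_n\to z$ and $z_n\in\partial G_n(h_n)$, then the cluster points of $\{h_n\}$ lie in $\partial G^*(z)$, and $\{h_n\}$ is bounded when $G^*$ is finite.*

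For $\bar y\in\partial F(\bar x)$, let $F''(\bar x,\bar y;\cdot)$ be the Mosco limit, as $t\to0^+$, of
$$h\mapsto 2t^{-2}\,[F(\bar x+th)-F(\bar x)-t\langle\bar y,h\rangle]$$
(see [Do]). When it exists, it equals $\sigma_D^2$ for a unique closed convex set $D\ni0$. This set is the *second-order subdifferential* $\partial^2F(\bar x,\bar y)$.

**Proposition 2.2** ([MS, Theorem 2.1 and Proposition 2.3]). *Let $\bar x$ minimize $F\in\Gamma_0(X)$. Then $D=\partial^2F(\bar x,0)$ exists if and only if the sets $(M_{t^2/2}-\bar x)/t$ Mosco converge. Their limit is then the polar set $D^\circ$, and the conjugate of $\frac12F''(\bar x,0;\cdot)$ is $\frac12\sigma_{D^\circ}^2$.*

An *ellipsoid* will mean a closed convex set with support function $\langle Az,z\rangle^{1/2}$, where $A$ is bounded, self-adjoint and positive semidefinite. It is centred at $0$ and may be flat.

Two assumptions are in force throughout.

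**(2.1)** The integrand $f:S\times X\to\mathbb R$ is integrable in $s$, and convex and continuous in $x$. Moreover $r\in\Gamma_0(X)$, and $M_0=\operatorname{argmin}F$ is nonempty and compact.

**(2.2)** There are an open set $U\supset M_0$ and $L\in L^2(\mu)$ such that $f(s,\cdot)$ is $L(s)$-Lipschitz on $U$.

Write $\mu w$ for $\int w\,d\mu$. By [Cl, Theorem 2.7.2] and the sum rule, for $x\in U$,
$$\partial F(x)=\{\mu w: w\text{ measurable},\ w(s)\in\partial f(s,x)\text{ a.e.}\}+\partial r(x).\tag{2.3}$$
Fix $\bar x\in M_0$ and a measurable selection $g(s)\in\partial f(s,\bar x)$ with $-\mu g\in\partial r(\bar x)$. Let $\Sigma$ be the covariance operator of $g$, and let $Z$ have law $N(0,\Sigma)$. Let $V$ be the closed linear span of the critical cone
$$\{h:\langle y,h\rangle\le0\text{ for all }y\in\partial F(\bar x)\},$$
and let $\Pi$ be the orthogonal projection onto $V$. Our nondegeneracy condition is
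$$\langle\Sigma h,h\rangle>0\quad\text{for all }h\in V\setminus\{0\}.\tag{2.4}$$
It holds in particular when $\Sigma$ is injective. We put $\tilde Z:=\Pi Z+Z^\perp$, where $Z^\perp$ is an independent centred Gaussian vector with support $V^\perp$. Under (2.4), the support of $\tilde Z$ is $X$.

Let $\mu_n$ be the empirical measure of the sample. In this section we use only that each $\xi_i$ has law $\mu$ and that
$$n\,\mathbb E\|\mu_nw-\mu w\|^2\le2\,\mu\|w\|^2\tag{2.5}$$
for every square integrable $w$ with values in a separable Hilbert space. This holds for an independent sample. By conditioning, it also holds for a bootstrap resample, that is, for $n$ independent draws from the empirical measure.

In proofs and auxiliary statements we normalize so that $\bar x=0$ and $F(0)=0$. Set
$$R(s,x):=f(s,x)-f(s,0)-\langle g(s),x\rangle,\qquad r_0(x):=r(x)-r(0)+\langle\mu g,x\rangle.$$
Both $R(s,\cdot)$ and $r_0$ belong to $\mathcal C$. With $Z_n:=-\sqrt n(\mu_ng-\mu g)$ we have
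$$F(x)=\mu R(\cdot,x)+r_0(x),\qquad F_n(x)-F_n(0)=\mu_nR(\cdot,x)+r_0(x)-\frac{\langle Z_n,x\rangle}{\sqrt n}.\tag{2.6}$$
For an independent sample, $Z_n\Rightarrow Z$. The next theorem says that the randomness in $\mu_nR$ is negligible in comparison with this linear term.

**Theorem 2.1.** *Let $r_1\in\mathcal C$ and $a_n>0$. Define*
$$H_n(h):=\frac{\sqrt n}{a_n}\,[\mu R(\cdot,a_nh)+r_1(a_nh)],$$
*and define $\hat H_n$ in the same way with $\mu_n$ in place of $\mu$. Fix $z\in X$ and put $h_n:=P_{H_n}(z)$. Suppose that $a_nh_n\in U$ for large $n$ and that, for almost every $s$, every sequence $y_n\in\partial f(s,a_nh_n)$ is relatively compact. Then $P_{\hat H_n}(z)-P_{H_n}(z)\to0$ in probability.*

*Proof.* We may assume that $a_nh_n\in U$ for all $n$. Put $\hat h_n:=P_{\hat H_n}(z)$ and $d_n:=\hat h_n-h_n$. Since $H_n,\hat H_n\in\mathcal C$,
$$\|h_n\|\le\|z\|,\qquad\|\hat h_n\|\le\|z\|,\qquad\hat H_n(\hat h_n)\le\tfrac12\|z\|^2.$$
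The rule (2.3), applied to $R$ and $r_1$, gives nonrandom $w_n(s)\in\partial R(s,a_nh_n)$ and $v_n\in\partial r_1(a_nh_n)$ with $z-h_n=\sqrt n(\mu w_n+v_n)$. Here $\|w_n\|\le2L$, so $W_n:=\sqrt n(\mu_nw_n-\mu w_n)$ is bounded in mean square. Moreover,
$$z-h_n+W_n=\sqrt n(\mu_nw_n+v_n)\in\partial\hat H_n(h_n).\tag{2.7}$$
As $z-\hat h_n\in\partial\hat H_n(\hat h_n)$, monotonicity yields
$$\|d_n\|^2\le-\langle W_n,d_n\rangle.\tag{2.8}$$
For a nonsmooth integrand, $W_n$ need not tend to $0$. We show instead that it becomes orthogonal to $d_n$.

Since $R$ and $r_1$ are nonnegative, the subgradient inequalities give
$$a_n\langle w_n(s),d_n\rangle_+\le R(s,a_n\hat h_n),\qquad a_n\langle v_n,d_n\rangle\le r_1(a_n\hat h_n).$$
Using $|t|=2t_+-t$ and (2.7), we obtain
$$\begin{aligned}\sqrt n\,\mu_n|\langle w_n,d_n\rangle|&=2\sqrt n\,\mu_n\langle w_n,d_n\rangle_++\sqrt n\langle v_n,d_n\rangle-\langle z-h_n+W_n,d_n\rangle\\&\le2\hat H_n(\hat h_n)+2\|z\|\,(2\|z\|+\|W_n\|).\end{aligned}$$
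The right-hand side is bounded in probability. Also $\max_iL(\xi_i)/\sqrt n\to0$ in probability, because $n\,\mu\{L>\eta\sqrt n\}\to0$ for each $\eta>0$. Hence
$$\mu_n\langle w_n,d_n\rangle^2\le4\|z\|\,\max_iL(\xi_i)\;\mu_n|\langle w_n,d_n\rangle|\to0\quad\text{in probability}.$$

Let $A_n:=\mu(w_n\otimes w_n)$. Split $S$ into $\{L\le k\}$ and $\{L>k\}$, and apply (2.5) on the first part in the Hilbert–Schmidt norm. This gives
$$\mathbb E\|\mu_n(w_n\otimes w_n)-A_n\|\le4k^2\sqrt{2/n}+8\int_{\{L>k\}}L^2\,d\mu .$$
Since $k$ is arbitrary, the left-hand side tends to $0$. Consequently
$$\langle A_nd_n,d_n\rangle\to0\quad\text{in probability}.\tag{2.9}$$

Take an orthonormal basis $\{e_j\}$ of $X$ and put
$$\tau_m:=\int_S\sup_n\sum_{j>m}\langle w_n(s),e_j\rangle^2\,\mu(ds).$$
The compactness hypothesis and dominated convergence show that $\tau_m\to0$. For $\eta>0$ let $Y_n:=\|(A_n+\eta I)^{-1/2}W_n\|^2$. The operator $A_n(A_n+\eta I)^{-1}$ is bounded above both by $I$ and by $A_n/\eta$. Thus (2.5) gives
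$$\mathbb EY_n\le2\operatorname{tr}[A_n(A_n+\eta I)^{-1}]\le2(m+\tau_m/\eta).$$
(This trace is the effective dimension used in kernel regression [CD].) By (2.8) and the Cauchy–Schwarz inequality,
$$\|d_n\|^4\le Y_n\langle A_nd_n,d_n\rangle+4\|z\|^2\eta Y_n .$$
For fixed $\eta$, the first term tends to $0$ in probability by (2.9). The second has expectation at most $8\|z\|^2(m\eta+\tau_m)$. Choosing $m$ large and then $\eta$ small completes the proof. $\square$

## 3. Limit laws in finite dimensions

In this section $X=\mathbb R^d$, and (2.1), (2.2) and (2.4) hold. We fix any measurable rule that selects a minimizer $\hat x_n$ of $F_n$ whenever there is one.

A minimizer exists with probability tending to $1$. Indeed, the law of large numbers and convexity give $\mu_nf(\cdot,x)\to\mu f(\cdot,x)$ in probability, uniformly on compact sets. So, with probability tending to $1$, $F_n>F_n(\bar x)$ on a fixed sphere enclosing $M_1$.

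Given $a_n>0$, put $\varepsilon_n:=a_n/\sqrt n$ and take $r_1=r_0$ in Theorem 2.1. Then
$$H_n(h)=F(a_nh)/\varepsilon_n,\qquad\Phi_n(z):=H_n^*(z)=F^*(z/\sqrt n)/\varepsilon_n.\tag{3.1}$$

Call a finite convex function $\Psi$ *admissible* if it is the sum of a linear function and a function of $\Pi z$. Such a function is almost surely differentiable at $Z$, and $\nabla\Psi(Z)=\nabla\Psi(\tilde Z)$. By Lemma A in the appendix, it is determined up to a constant by the law of $\nabla\Psi(Z)$.

**Proposition 3.1.** *Suppose that $\Phi_n\to\Phi$ along a subsequence. Then $\Phi=\Phi\circ\Pi$, and the following hold along that subsequence.*

(a) *If $\Phi$ is finite and $T$ is a Borel selection of $\partial\Phi$, then*
$$\hat x_n/a_n-T(Z_n)\to0\quad\text{in probability}.\tag{3.2}$$
*In particular, $\hat x_n/a_n\Rightarrow\nabla\Phi(Z)$.*

(b) *If $\Phi$ takes the value $+\infty$, then $\{\hat x_n/a_n\}$ is not tight.*

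*Proof.* Let $H:=\Phi^*$, so that $H_n\to H$. For $y\in\partial F(0)$ we have $H_n\ge\sqrt n\langle y,\cdot\rangle$. Hence $\operatorname{dom}H$ lies in the critical cone, and $\Phi=\Phi\circ\Pi$.

Since $\partial F^*(0)=M_0$ is nonempty and compact, $F^*$ is finite near $0$ and $\partial F^*$ is upper-semicontinuous at $0$. For $h_n=P_{H_n}(z)$, the point $a_nh_n$ belongs to $\partial F^*((z-h_n)/\sqrt n)$, and so lies in $U$ for large $n$. Theorem 2.1 therefore applies to every $z$.

Let $\{z_j\}$ be dense in $X$. By Proposition 2.1(b), convergence in $\mathcal C$ is given by the metric
$$\Delta(G,G'):=\sum_j2^{-j}\min\{1,\|P_G(z_j)-P_{G'}(z_j)\|\}.$$
We conclude that $\Delta(\hat H_n,H)\to0$ in probability. By (2.6), we also have $Z_n\in\partial\hat H_n(\hat x_n/a_n)$ with probability tending to $1$.

(a) Let $Q$ be a compact set of points of differentiability of $\Phi$, and let $\eta>0$. There is $\delta>0$ such that
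$$G\in\mathcal C,\quad\Delta(G,H)<\delta,\quad\operatorname{dist}(z,Q)<\delta,\quad z\in\partial G(h)\tag{3.3}$$
imply $\|h-T(z)\|<\eta$. Otherwise a sequence of counterexamples, with $z$ converging to a point of $Q$, would contradict Proposition 2.1(d). The portmanteau theorem now gives
$$\liminf\mathbb P\{\|\hat x_n/a_n-T(Z_n)\|<\eta\}\ge\mathbb P\{Z\in Q\},$$
and the right-hand side can be made arbitrarily close to $1$. This proves (3.2). Finally, $T$ is continuous wherever $\Phi$ is differentiable, so $T(Z_n)\Rightarrow\nabla\Phi(Z)$.

(b) The complement of $\operatorname{dom}\Phi$ contains a half-space. It therefore contains $\tilde Z$, and hence $Z$, with positive probability. Choose a compact subset $Q$ of this complement with $\mathbb P\{Z\in Q\}>0$. For each $k$, Proposition 2.1(d) gives $\delta>0$ such that (3.3) implies $\|h\|>k$. Thus $\liminf\mathbb P\{\|\hat x_n/a_n\|>k\}\ge\mathbb P\{Z\in Q\}$ for every $k$. $\square$

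Put $\rho(\varepsilon):=\operatorname{diam}M_\varepsilon$. This function is nondecreasing, and $\rho(\varepsilon)/\varepsilon$ is nonincreasing by convexity. In particular, $\rho$ is continuous on $]0,\infty[$. It is *regularly varying of index $\beta$* if it is positive and $\rho(\alpha\varepsilon)/\rho(\varepsilon)\to\alpha^\beta$ as $\varepsilon\to0^+$, for each $\alpha>0$. We can now state the main result.

**Theorem 3.1.** *Let $X=\mathbb R^d$, and assume (2.1), (2.2) and (2.4). The following are equivalent.*

**(3.4)** *There are $a_n>0$ and $b_n\in\mathbb R^d$ such that $(\hat x_n-b_n)/a_n$ converges in law to a nonconstant limit.*

**(3.5)** *The function $\rho$ is regularly varying of some index $\beta\in[0,1[$, and $(M_\varepsilon-c_\varepsilon)/\rho(\varepsilon)$ has a Hausdorff limit $K$ as $\varepsilon\to0^+$. Here $c_\varepsilon=\bar x$ if $\beta>0$, while the points $c_\varepsilon$ may be chosen freely if $\beta=0$.*

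*In that case, for large $n$ there is $\varepsilon_n\in\,]0,1]$ with $\rho(\varepsilon_n)=\sqrt n\,\varepsilon_n$, and*
$$\frac{\hat x_n-c_{\varepsilon_n}}{\rho(\varepsilon_n)}\ \Rightarrow\ [\beta\,\sigma_K(Z)]^{\beta/(1-\beta)}\,\nabla\sigma_K(Z).\tag{3.6}$$
*Every limit in (3.4) is obtained from this one by a translation and a dilation. The limit is Gaussian if and only if $\beta=\frac12$ and $K$ is an ellipsoid.*

*Proof.* For a nonempty compact convex set $K$, with $0\in K$ if $\beta>0$, define
$$G_{\beta,K}(h):=\inf\{\alpha>0:h\in\alpha^\beta K\}.$$
Its sublevel set at height $\alpha>0$ is $\alpha^\beta K$. Maximizing $\alpha^\beta\sigma_K(z)-\alpha$ over $\alpha>0$ gives
$$G_{\beta,K}^*=(1-\beta)\,\beta^{\beta/(1-\beta)}\,\sigma_K^{1/(1-\beta)},\tag{3.7}$$
where $0^0=1$. Its gradient at $Z$ is the expression (1.1).

Assume (3.4), and let $\nu$ be the limit law. We prove (3.5) in four steps, with the notation (3.1).

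*Step 1: $\{b_n/a_n\}$ is bounded.* Otherwise, along a subsequence, $\hat x_n/\|b_n\|$ tends in probability to a unit vector $e$. Apply Proposition 3.1 with $\|b_n\|$ in place of $a_n$, along a further subsequence on which $\Phi_n$ converges. We get a finite admissible $\Phi\in\mathcal C$ with $\nabla\Phi(Z)=e$ almost surely. Then $\Phi=\langle e,\cdot\rangle$, which contradicts $\Phi\ge0$.

*Step 2: convergence of the conjugates.* By Step 1, $\{\hat x_n/a_n\}$ is tight. Every subsequence has a further subsequence along which $b_n/a_n\to b$ and $\Phi_n\to\Phi$. By Proposition 3.1, $\Phi$ is finite and $\nabla\Phi(Z)-b$ has law $\nu$. By Lemma A, the function $\Psi:=\Phi-\langle b,\cdot\rangle$ does not depend on the subsequence. Therefore
$$\Phi_n-\langle b_n/a_n,\cdot\rangle\to\Psi\quad\text{locally uniformly}.\tag{3.8}$$
We have $\Psi(0)=0$, and $\Psi$ is not linear because $\nu$ is not a point mass.

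*Step 3: homogeneity.* The function $\Psi^e(z):=\Psi(z)+\Psi(-z)$ is nonnegative. It is positive at some $z_0$, since otherwise $\Psi$ would be both convex and concave. Let $\lambda>0$, and let $m=m(n)$ satisfy $n/m\to\lambda^2$. By (3.1),
$$\Phi_n(\sqrt{n/m}\;z)=(\varepsilon_m/\varepsilon_n)\,\Phi_m(z).\tag{3.9}$$
Adding this identity at $z$ and $-z$ and using (3.8), we find
$$\varepsilon_m/\varepsilon_n\to\theta(\lambda):=\Psi^e(\lambda z_0)/\Psi^e(z_0),\qquad\Psi^e(\lambda z)=\theta(\lambda)\Psi^e(z).$$
The function $\theta$ is multiplicative and convex, with $\theta(1)=1$ and $\theta(0^+)=0$. Thus $\theta(\lambda)=\lambda^p$ for some $p\ge1$. The choice $m=n+1$ gives $\varepsilon_{n+1}/\varepsilon_n\to1$. Also $\varepsilon_n\to0$, because
$$\varepsilon_n[\Phi_n(z_0)+\Phi_n(-z_0)]=F^*(z_0/\sqrt n)+F^*(-z_0/\sqrt n)\to0.$$

By (3.8) and (3.9), the function $\ell_\lambda:=\Psi(\lambda\,\cdot)-\lambda^p\Psi$ is a limit of linear functions, and so is linear.

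If $p=1$, convexity shows that $\ell_\lambda$ has constant sign. Hence $\ell_\lambda=0$.

If $p>1$, then $\Psi^e(z)=o(\|z\|)$, so $\Psi$ is differentiable at $0$. Each cluster point $b$ of $\{b_n/a_n\}$ satisfies $\Psi+\langle b,\cdot\rangle\ge0$, and so equals $-\nabla\Psi(0)$. Thus $b_n/a_n$ converges. After translating $\nu$, we may take $b_n=0$. Then $\nabla\Psi(0)=0$, and again $\ell_\lambda=0$.

In both cases $\Psi$ is positively homogeneous of degree $p$.

*Step 4: the sublevel sets.* Put $\beta:=1-1/p$. Homogeneity gives $\Psi^*=G_{\beta,K_0}$, where $K_0:=\{\Psi^*\le1\}$. This set is compact because $\Psi$ is finite, and it is not a point because $\Psi$ is not linear. Conjugating (3.8) gives $F(b_n+a_n\,\cdot)/\varepsilon_n\to G_{\beta,K_0}$. By Proposition 2.1(c) and (d),
$$(M_{\alpha\varepsilon_n}-b_n)/a_n\to\alpha^\beta K_0\quad\text{for all }\alpha>0.$$
Let $n(\varepsilon)$ be the first $n$ with $\varepsilon_n\le\varepsilon$. By Step 3, $n(\varepsilon)\to\infty$ and $\varepsilon_{n(\varepsilon)}/\varepsilon\to1$. The sets above increase with $\alpha$, and their limit is continuous in $\alpha$. It follows that
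$$(M_{\alpha\varepsilon}-b_{n(\varepsilon)})/a_{n(\varepsilon)}\to\alpha^\beta K_0\quad\text{as }\varepsilon\to0^+.$$
Taking diameters proves (3.5), with $c_\varepsilon=b_{n(\varepsilon)}$ and $K=K_0/\operatorname{diam}K_0$. By (3.7), $\nu$ is a dilate of the law in (3.6). Note that (3.5) determines $\beta$ and $K$, apart from a translation of $K$ when $\beta=0$.

Conversely, assume (3.5). We claim that
$$(M_{\alpha\varepsilon}-c_\varepsilon)/\rho(\varepsilon)\to\alpha^\beta K\quad\text{for all }\alpha>0.\tag{3.10}$$
This is immediate if $\beta>0$. If $\beta=0$, put $u_\varepsilon:=(c_{\alpha\varepsilon}-c_\varepsilon)/\rho(\varepsilon)$. The support functions of $(M_{\alpha\varepsilon}-c_\varepsilon)/\rho(\varepsilon)$ and $(M_\varepsilon-c_\varepsilon)/\rho(\varepsilon)$ differ by $\langle u_\varepsilon,\cdot\rangle+o(1)$, uniformly on the unit sphere. The two sets are nested, so this difference has constant sign. Hence $u_\varepsilon\to0$, which proves (3.10). By Proposition 2.1(c),
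$$F(c_\varepsilon+\rho(\varepsilon)\,\cdot)/\varepsilon\to G_{\beta,K}.$$

Since $\beta<1$, we have $\rho(\varepsilon)/\varepsilon\to\infty$. The numbers $\varepsilon_n$ of the statement therefore exist, and $\varepsilon_n\le\rho(1)/\sqrt n\to0$. Take $a_n:=\rho(\varepsilon_n)$. The sequence $c_{\varepsilon_n}/a_n$ is bounded because $0\in M_\varepsilon$.

Along a subsequence on which it tends to some $b$, we have $H_n\to G_{\beta,K}(\cdot-b)$ and $\Phi_n\to G_{\beta,K}^*+\langle b,\cdot\rangle$. Proposition 3.1 shows that $K+b\subset V$, so that $\sigma_K$ is admissible, and that
$$(\hat x_n-c_{\varepsilon_n})/a_n\Rightarrow\nabla G_{\beta,K}^*(Z).$$
This limit does not depend on the subsequence, which proves (3.6). It is nonconstant because $\operatorname{diam}K=1$.

Finally, by Lemma A the limit is Gaussian exactly when (3.7) is a polynomial of degree at most two. As (3.7) is homogeneous and not linear, this means that $\beta=\frac12$ and $K$ is an ellipsoid. $\square$

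At the rate $\sqrt n$, the criterion becomes the existence of the second-order subdifferential.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\sqrt n(\hat x_n-\bar x)$ converges in law if and only if $D=\partial^2F(\bar x,0)$ exists and contains $0$ in its interior. The limit is $\sigma_{D^\circ}(Z)\nabla\sigma_{D^\circ}(Z)$. It is Gaussian, possibly degenerate, if and only if $D^\circ$ is an ellipsoid. There is a nonsingular Gaussian limit if and only if*
$$F(\bar x+h)=F(\bar x)+\tfrac12\langle Bh,h\rangle+o(\|h\|^2)\tag{3.11}$$
*for a symmetric positive definite matrix $B$.*

*Proof.* Take $a_n=n^{-1/2}$. By Proposition 3.1, Lemma A and the compactness of $\mathcal C$, convergence in law is equivalent to convergence of $\Phi_n=nF^*(\cdot/\sqrt n)$ to a finite function $\Phi$. Since $(n+1)/n\to1$, this is the same as $t^{-2}F^*(t\,\cdot)\to\Phi$ as $t\to0^+$.

By conjugation and Proposition 2.2, the last family converges exactly when $D$ exists, and then $\Phi=\frac12\sigma_{D^\circ}^2$. This function is finite exactly when $0\in\operatorname{int}D$. Lemma A gives the Gaussian criterion.

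If the limit is a nonsingular Gaussian, then $\Phi$ is a positive definite quadratic form. So is $\Phi^*$, and the locally uniform convergence $t^{-2}F(t\,\cdot)\to\Phi^*$ is (3.11). Conversely, (3.11) gives the limit $B^{-1}Z$. It also gives $V=\mathbb R^d$, so this limit is nonsingular by (2.4). $\square$

Thus the classical sufficient condition (3.11) is also necessary. The following examples describe the range of Theorem 3.1.

**Example 3.1.** Let $\mu$ be a centred nonsingular Gaussian law on $\mathbb R^d$, let $f(s,x)=-\langle s,x\rangle$, and let $r=G_{\beta,K}$. Then $M_\varepsilon=\varepsilon^\beta K$. Hence every $\beta\in[0,1[$ occurs together with every compact convex set $K$ of diameter one, provided that $0\in K$ when $\beta>0$.

For $d=1$, write $K=[k-1,k]$. The cases $k=0$, $k=1$ and $0<k<1$ with $\beta>0$, and the case $\beta=0$, are Smirnov's four types.

**Example 3.2.** Along subsequences there is no restriction at all, as with Doeblin's universal laws for sums. Keep $\mu$ and $f$ from Example 3.1. Consider the functions $\max\{0,\ell_1,\dots,\ell_k\}$, where the $\ell_i$ are affine with rational coefficients and $\ell_i(0)<0$. List them as $\Theta_1,\Theta_2,\dots$, each appearing infinitely often. Every finite $\Phi\in\mathcal C$ is a cluster point of this list.

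Choose $\alpha_j>0$ with $\sum_{i>j}\alpha_i\operatorname{Lip}\Theta_i\le\alpha_j/j$. Choose integers $n_j$ increasing so fast that $\Theta_i(\sqrt{n_i/n_j}\,z)=0$ whenever $i<j$ and $\|z\|\le j$. Define $r$ by
$$r^*(y):=\sum_j\alpha_jn_j^{-1/2}\,\Theta_j(\sqrt{n_j}\,y).$$
With $a_{n_j}=\alpha_j$ we get $|\Phi_{n_j}(z)-\Theta_j(z)|\le\|z\|/j$ for $\|z\|\le j$. By Proposition 3.1 and Lemma A, every probability law on $\mathbb R^d$ is, up to translation, a subsequential limit of $\hat x_n/a_n$ for this one problem.

## 4. Limit laws in Hilbert spaces

Let $X$ again be a separable Hilbert space. To (2.1) and (2.2) we add two assumptions.

**(4.1)** The function $r-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa>0$.

**(4.2)** For almost every $s$: if $x_k\to\bar x$ in norm and $y_k\in\partial f(s,x_k)$, then $\{y_k\}$ is relatively compact.

Condition (4.2) holds if $f(s,\cdot)$ is Fréchet differentiable at $\bar x$. It also holds if $f(s,\cdot)$ is a continuous convex function composed with a compact linear operator, and it is preserved by sums.

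By (4.1), $\hat x_n$ exists and is unique, and $F^*$ has a Lipschitz gradient. The first result assumes nothing about the second-order behaviour of $F$.

**Theorem 4.1.** *Under (2.1), (2.2), (4.1) and (4.2),*
$$\sqrt n\,\|\hat x_n-\nabla F^*(Z_n/\sqrt n)\|\to0\quad\text{in probability}.$$

*Proof.* Dividing $f$ and $r$ by $\kappa$, we may take $\kappa=1$. Then $r_1:=r_0-\frac12\|\cdot\|^2$ belongs to $\mathcal C$. Form $H_n$ and $\hat H_n$ with this $r_1$ and with $a_n=n^{-1/2}$, and put $T_n:=P_{H_n}$ and $\hat T_n:=P_{\hat H_n}$. By (2.6),
$$T_n(z)=\sqrt n\,\nabla F^*(z/\sqrt n),\qquad\sqrt n\,\hat x_n=\hat T_n(Z_n).$$
Since $a_nT_n(z)\to0$, condition (4.2) allows us to apply Theorem 2.1. So $\hat T_n(z)-T_n(z)\to0$ in probability for each $z$. Both mappings are nonexpansive, so the convergence is uniform on compact sets. The sequence $\{Z_n\}$ is tight by the central limit theorem in Hilbert space, and the conclusion follows. $\square$

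**Theorem 4.2.** *Assume (2.1), (2.2), (2.4), (4.1) and (4.2). The following are equivalent.*

**(4.3)** *$\sqrt n(\hat x_n-\bar x)$ converges in law for the norm topology.*

**(4.4)** *The second-order subdifferential $D=\partial^2F(\bar x,0)$ exists.*

**(4.5)** *The sets $(M_{t^2/2}-\bar x)/t$ Mosco converge as $t\to0^+$.*

*The limit is then the unique minimizer of $\frac12F''(\bar x,0;\cdot)-\langle Z,\cdot\rangle$. It is Gaussian if and only if $D^\circ$ is an ellipsoid. The implication from (4.4) to (4.3), with this formula for the limit, does not require (2.4).*

*Proof.* Conditions (4.4) and (4.5) are equivalent by Proposition 2.2. Keep the notation of the preceding proof, so that $T_n=\nabla\Phi_n$ with $\Phi_n=nF^*(\cdot/\sqrt n)$.

Assume (4.4). Then $\Phi_n\to\Phi:=\frac12\sigma_{D^\circ}^2$. As $0\le\Phi\le\frac12\|\cdot\|^2$, the set $\partial\Phi(z)$ is never empty. If $h\in\partial\Phi(z)$, Proposition 2.1(b) gives $z_n\to z$ with $T_n(z_n)\to h$, and hence $T_n(z)\to h$. Thus $\partial\Phi$ is a single-valued nonexpansive mapping $T$, and $T_n\to T$ uniformly on compact sets. Theorem 4.1 yields $\sqrt n\,\hat x_n\Rightarrow T(Z)$, which is the stated minimizer.

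Assume (4.3), with limit law $\nu$. By Theorem 4.1, $T_n(Z_n)\Rightarrow\nu$. Since the $T_n$ are nonexpansive and $Z_n\Rightarrow Z$, the bounded Lipschitz distance between the laws of $T_n(Z_n)$ and $T_n(Z)$ tends to $0$. So $T_n(Z)\Rightarrow\nu$.

We next replace $Z$ by $\tilde Z$. For $y\in\partial F(0)$,
$$\sqrt n\,\langle y,T_n(z)\rangle\le nF(T_n(z)/\sqrt n)\le\langle z,T_n(z)\rangle\le\|z\|^2 .$$
Hence the weak cluster points of $\{T_n(z)\}$ lie in $V$. For $v\perp V$, firm nonexpansiveness gives
$$\|T_n(z+v)-T_n(z)\|^2\le\langle v,T_n(z+v)-T_n(z)\rangle\to0.\tag{4.6}$$
It follows that $T_n(\tilde Z)\Rightarrow\nu$.

Fix $z\in X$ and $\eta>0$. By tightness and (2.4), there is a compact set $Q$ such that
$$\mathbb P\{T_n(\tilde Z)\notin Q\}<\mathbb P\{\|\tilde Z-z\|<\eta\}\quad\text{for all }n.$$
Then $\operatorname{dist}(T_n(z),Q)\le\eta$ for all $n$. As $\eta$ is arbitrary, $\{T_n(z)\}$ is relatively compact.

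By a diagonal argument, every subsequence of $\{T_n\}$ has a further subsequence converging pointwise to a nonexpansive mapping $T$. Along it, $\Phi_n(z)=\int_0^1\langle T_n(\tau z),z\rangle\,d\tau$ converges to a convex function $\Phi$ with gradient $T$, and $T(\tilde Z)$ has law $\nu$. By Lemma A, $T$ does not depend on the subsequence. So $T_n\to T$ pointwise.

Since $(n+1)/n\to1$, it follows that $t^{-1}\nabla F^*(tz)\to T(z)$ as $t\to0^+$. Proposition 2.1(b) gives $t^{-2}F^*(t\,\cdot)\to\Phi$, and conjugation proves (4.4).

Finally, $T(Z)=T(\tilde Z)$ by (4.6). By Lemma A, this vector is Gaussian exactly when $T$ is linear, that is, when $D^\circ$ is an ellipsoid. $\square$

## 5. Applications

**5.1. The bootstrap.** Let $\hat x_n'$ be the minimizer computed from a bootstrap resample. Suppose that $(\hat x_n-\bar x)/a_n\Rightarrow\nu$. The bootstrap is *consistent* if, for every bounded continuous $\varphi$,
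$$\mathbb E\big[\varphi((\hat x_n'-\hat x_n)/a_n)\mid\xi_1,\dots,\xi_n\big]\to\nu\varphi\quad\text{in probability}.$$
Criteria are known for quantiles [Kn2] and for directionally differentiable functionals [Du, FS]. The next one assumes no differentiability and allows any rate.

**Proposition 5.1.** *Under the assumptions of Theorem 3.1, suppose that $(\hat x_n-\bar x)/a_n\Rightarrow\nu$. The bootstrap is consistent if and only if $\nu$ is Gaussian, possibly degenerate.*

*Proof.* By Proposition 3.1 and Lemma A, $\Phi_n$ converges to a finite admissible $\Phi$. Let $T$ be a Borel selection of $\partial\Phi$.

Take two conditionally independent resamples, with minimizers $\hat x_n',\hat x_n''$ and linear terms $Z_n',Z_n''$ in (2.6). By the bootstrap central limit theorem [BF], $(Z_n,Z_n'-Z_n,Z_n''-Z_n)$ converges in law to independent copies $(Z,Z',Z'')$ of $Z$. The proof of (3.2) applies to each resample, since (2.5) holds and $Z_n'\Rightarrow\sqrt2Z$. Hence
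$$\frac{(\hat x_n'-\hat x_n,\ \hat x_n''-\hat x_n)}{a_n}\Rightarrow\big(T(Z+Z')-T(Z),\ T(Z+Z'')-T(Z)\big).$$
By conditional independence, the mean square error in the definition of consistency tends to $\mathbb E[\psi(Z)-\nu\varphi]^2$, where $\psi(z):=\mathbb E\varphi(T(z+Z')-T(z))$.

Using a countable determining family of functions $\varphi$, we see that the bootstrap is consistent exactly when $T(z+Z')-T(z)$ has law $\nu$ for almost every $z$. By Lemma A, this means that for almost every $z$,
$$\Phi(z+u)-\Phi(z)-\langle T(z),u\rangle=\Phi(u)\quad\text{for all }u.\tag{5.1}$$
Quadratic forms satisfy (5.1). Conversely, add (5.1) at $u$ and $-u$. By continuity and $\Phi=\Phi\circ\Pi$, the second difference $\Phi(z+u)+\Phi(z-u)-2\Phi(z)$ is then independent of $z$. Every mollification of $\Phi$ therefore has a constant Hessian, and $\Phi\in\mathcal C$ is a quadratic form. Lemma A completes the proof. $\square$

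**5.2. Semialgebraic programs.** The function $F$ is semialgebraic when, for instance, $\mu$ has finite support and $r$ and the functions $f(s,\cdot)$ are semialgebraic. In this class no growth or complementarity condition is needed. The first alternative below is the exact recovery phenomenon studied in [SH].

**Proposition 5.2.** *Under the assumptions of Theorem 3.1, let $F$ be semialgebraic. Then either $\mathbb P\{\hat x_n=\bar x\}\to1$, or $n^\gamma(\hat x_n-\bar x)$ has a nonconstant limit in law for some rational $\gamma\ge0$.*

*Proof.* We may assume that $\operatorname{dom}F\ne\{0\}$. Then $\rho$ is positive and semialgebraic, so $\rho(\varepsilon)\sim c\,\varepsilon^\beta$ with $c>0$ and rational $\beta\in[0,1]$. For each $z$, the function $\sigma_{M_\varepsilon}(z)/\rho(\varepsilon)$ is bounded and semialgebraic in $\varepsilon$, and so has a limit. Hence $M_\varepsilon/\rho(\varepsilon)$ converges. If $\beta<1$, Theorem 3.1 gives the second alternative with $\gamma=\beta/(2-2\beta)$.

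If $\beta=1$, then $F\ge c'\|\cdot\|$ for some $c'>0$. Thus $\Phi_n\to0$, and $\hat x_n/a_n\to0$ in probability, for every positive sequence $\{a_n\}$. Choosing $a_n$ with $\mathbb P\{0<\|\hat x_n\|<a_n\}\le1/n$ gives the first alternative. $\square$

**5.3. Quantile regression in a Hilbert space.** Let $s=(u,y)\in X\times\mathbb R$, with $\int\|u\|^2d\mu<\infty$. In kernel methods, $u$ is the feature vector of a covariate. For $0<\tau<1$ put $\ell(t):=\tau t_++(1-\tau)t_-$, and take
$$f(s,x):=\ell(y-\langle u,x\rangle)-\ell(y),\qquad r(x):=\tfrac\kappa2\|x\|^2\quad(\kappa>0).$$
This loss is not smooth, so [Hb] does not apply. Let $\Lambda(u,\cdot)$ be the conditional distribution function of $y$ given $u$.

**Proposition 5.3.** *Suppose that $\Lambda(u,\cdot)$ is Lipschitz, uniformly in $u$, and has right and left derivatives $p_+(u)$ and $p_-(u)$ at $\langle u,\bar x\rangle$. Then $\sqrt n(\hat x_n-\bar x)$ converges in law in $X$ to the minimizer of $q-\langle Z,\cdot\rangle$, where*
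$$2q(h):=\kappa\|h\|^2+\int_S\big[p_+(u)\langle u,h\rangle_+^2+p_-(u)\langle u,h\rangle_-^2\big]\,d\mu.$$
*The limit is Gaussian when $p_+=p_-$.*

*Proof.* The subgradients of $f(s,\cdot)$ lie in the segment $[-u,u]$, so (2.1), (2.2), (4.1) and (4.2) hold. We have
$$\nabla F(x)=\kappa x+\int_S[\Lambda(u,\langle u,x\rangle)-\tau]\,u\,d\mu.$$
By dominated convergence, $t^{-1}\nabla F(\bar x+th)\to\nabla q(h)$ in norm for each $h$. Proposition 2.1(b) gives $F''(\bar x,0;\cdot)=2q$, and the last assertion of Theorem 4.2 applies. If $p_+=p_-$, the minimizer is a bounded linear function of $Z$. $\square$

## 6. Conclusions

Under (2.1), (2.2) and (2.4), we have obtained the following.

(a) In $\mathbb R^d$, the existence of a nonconstant limit under scalar normalization depends only on the sets of $\varepsilon$-minimizers of $F$. Up to translation and dilation, the possible limits are the laws (1.1).

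(b) A limit at the rate $\sqrt n$ forces the second-order subdifferential of [MS] to exist. In $\mathbb R^d$, its existence is sufficient when it contains $0$ in its interior. In Hilbert spaces, under (4.1) and (4.2), it is both necessary and sufficient.

(c) In both settings, Gaussian limits correspond to ellipsoids. In $\mathbb R^d$, they are the only limits that the bootstrap reproduces.

Condition (2.4) cannot simply be omitted from the necessity statements. If $f$ does not depend on $s$ and the minimizer is unique, then $\hat x_n=\bar x$ whatever the second-order behaviour of $F$.

We have not classified limits under matrix normalizations, which can reveal several rates at once [Ra]. Nor have we treated subgradients of infinite variance, or rates other than $\sqrt n$ in infinite dimensions.

## Appendix

The following lemma supplies the uniqueness needed in Sections 3 to 5. The first assertion of (a) is the theorem of Brenier and McCann. Part (b) uses the classical duality argument of Knott and Smith [KS].

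**Lemma A.** *Let $Y$ be a centred Gaussian vector whose support is the separable Hilbert space $X$.*

(a) *If $X=\mathbb R^d$, every probability law is the law of $\nabla\Psi(Y)$ for a finite convex function $\Psi$, unique up to an additive constant. The law is Gaussian if and only if $\Psi$ is a polynomial of degree at most two.*

(b) *Among the functions $\Phi\in\mathcal C$ with a Lipschitz gradient, $\Phi$ is determined by the law of $\nabla\Phi(Y)$. This law is Gaussian if and only if $\nabla\Phi$ is linear.*

*Proof.* (a) By [Mc], an absolutely continuous probability law is carried to any given law by the gradient of a convex function, and this gradient is unique almost everywhere. No moments are required. As $Y$ has a positive density, the function is finite everywhere and unique up to a constant.

If $Y$ has covariance $C$, then $N(v,C')$ is the law of $v+AY$, where
$$A=C^{-1/2}(C^{1/2}C'C^{1/2})^{1/2}C^{-1/2}.$$
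This matrix is symmetric and positive semidefinite, so uniqueness gives the second assertion.

(b) Put $T:=\nabla\Phi$, and let $(Y,W)$ be any pair in which $W$ has the law of $T(Y)$. Then $\mathbb E\Phi^*(W)=\mathbb E[\langle Y,T(Y)\rangle-\Phi(Y)]$ is finite, and
$$\mathbb E[\Phi(Y)+\Phi^*(W)-\langle Y,W\rangle]=\mathbb E\langle Y,T(Y)\rangle-\mathbb E\langle Y,W\rangle.$$
By Fenchel's inequality the right-hand side is nonnegative, and it vanishes only if $W=T(Y)$ almost surely.

Suppose that two such gradients $T_1,T_2$ give the same law. Applying this observation in both directions gives $\mathbb E\langle Y,T_1(Y)\rangle=\mathbb E\langle Y,T_2(Y)\rangle$, and then $T_1(Y)=T_2(Y)$ almost surely. Continuity and full support give $T_1=T_2$.

Suppose now that $T(Y)$ is Gaussian. Let $(Y',W)$ be a jointly Gaussian pair with the same mean and covariance as $(Y,T(Y))$. It has the same marginals, and $\mathbb E\langle Y',W\rangle=\mathbb E\langle Y,T(Y)\rangle$. Hence $W=T(Y')$ almost surely. The graph of $T$ is therefore the support of a Gaussian law, which is an affine subspace. Since $T(0)=0$, the mapping $T$ is linear. The converse is clear. $\square$
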